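\documentclass[letterpaper, 10 pt, conference]{IEEEtran}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE \bf Convergence to the minimum-norm v-GNE without the Tikhonov path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotone game with shared constraints can have many variational equilibria. Tatarenko and Hacker proved that a regularized forward step, followed by a projection based on one randomly chosen linearized constraint, selects the equilibrium of least norm in the mean-square sense. Their proof tracks the solutions of the regularized problems, known as the Tikhonov path. This paper gives a short, self-contained proof that uses neither these solutions nor any of their properties. We average the projected iterates with weights equal to the contraction rates produced by the regularization, and we use one descent inequality twice. The first use shows that the averages accumulate only at equilibria. The second shows that the iterates themselves converge to the equilibrium of least norm. The same argument gives almost sure convergence and weakens the condition on the variation of the regularization parameter, which becomes automatic for nonincreasing sequences.
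\end{abstract}

\section{Introduction}\label{sec:intro}

In a generalized Nash equilibrium problem, the actions open to each player are restricted by what the other players do \cite{FK07}. When the restrictions are shared convex constraints, one usually looks for a variational equilibrium (v-GNE), that is, a solution of the variational inequality (VI) defined by the pseudo-gradient $F$ of the game \cite{FFP07}. For continuous monotone $F$, Tatarenko and Hacker \cite[Thm.~6]{TH26} showed that the minimum-norm v-GNE $x^\dagger$ can be computed by a regularized method that inspects one constraint per iteration. Our subject is the proof of this theorem, which has two difficulties to overcome.

The main one is that monotonicity does not pull the iterates toward the solution set. The usual remedy \cite{BP74,KNS13} is to compare the $k$th iterate with the solution $x(\varepsilon_k)$ of the VI for $F+\varepsilon_kI$. This is the route of \cite{TH26}. It is also that of Iusem, Jofr\'e and Thompson \cite{IJT19}, who proved almost sure convergence of a closely related method for Lipschitz operators. The route requires four facts about the path $\varepsilon\mapsto x(\varepsilon)$: it exists, it is bounded in norm, it tends to $x^\dagger$, and it obeys a sensitivity estimate \cite[Lemma~4]{TH26}. One must then show that the iterates contract faster than the path moves. A second route compares with $x^\dagger$ directly, after a separate estimate has shown that the residual vanishes. It has been carried out in continuous time \cite{CPS08,BN24} and for extragradient steps with a Lipschitz operator \cite{BC24}. Those residual estimates do not cover forward steps on a merely continuous $F$.

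The other difficulty is that the iterates may violate the shared constraints. As is known from random projection methods \cite{Polyak01,Nedic11}, an error bound makes the distance to the feasible set contract on average. We keep this mechanism from \cite{TH26} and only shorten the calculation.

\emph{Contributions.} We prove all of \cite[Thm.~6]{TH26} without the path and without a residual estimate.
\begin{enumerate}
\item We replace the theory of the Tikhonov path and the tracking argument by a single auxiliary average (Lemma~\ref{lem:average}). The point is that convergence of the iterates follows once this \emph{average} is known to accumulate only at equilibria. That fact comes from the same descent inequality as the convergence itself.
\item We confine the probabilistic estimates to a short feasibility lemma (Lemma~\ref{lem:feasibility}) and otherwise argue along a fixed realization. This gives almost sure convergence in addition to mean-square convergence (Theorem~\ref{thm:main}).
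\item We need to restrict only the increases of $\varepsilon_k$, whereas \cite{TH26} restricts its variation in both directions (Remark~\ref{rem:parameters}).
\end{enumerate}

The ingredients have precedents. Passing to averages and then applying Minty's argument \cite{Minty62} is the classical way to prove ergodic convergence \cite{Bruck77}. Kaushik and Yousefian \cite[Sec.~3]{KY21} use one inequality twice to bound the dual gap and the selection objective at averaged regularized iterates, but turn to the path for their convergence theorem \cite[Sec.~4]{KY21}. Our last step is modeled on Cominetti, Peypouquet and Sorin \cite[Prop.~6]{CPS08}. What we add is the choice of weights that joins the two arguments and so turns an ergodic statement into one about the last iterate.

\section{Preliminaries and problem formulation}\label{sec:prelim}

\emph{Notation.} Norms and inner products are Euclidean, and $[s]_+:=\max\{s,0\}$. The projection $\Pi_C$ onto a nonempty closed convex set $C$ satisfies $\inner{y-\Pi_C(y)}{z-\Pi_C(y)}\le0$ for all $y\in\R^n$ and $z\in C$. Equivalently,
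\begin{equation}\label{eq:proj}
 \|\Pi_C(y)-z\|^2\le\|y-z\|^2-\|y-\Pi_C(y)\|^2 .
\end{equation}

\subsection{Generalized Nash equilibrium problems}

The setting is that of \cite{TH26}. Each player $\nu\in\{1,\dots,n\}$ picks $x_\nu$ from a compact interval $A_\nu$ and has a cost $J_\nu(x)$ that is convex and differentiable in $x_\nu$. The shared constraints are given by convex functions $g_1,\dots,g_m:\R^n\to\R$. Put $A:=A_1\times\dots\times A_n$ and
\begin{align*}
 F(x)&:=\big(\partial J_\nu(x)/\partial x_\nu\big)_{\nu=1}^n,\\
 S&:=\{x\in A: g_i(x)\le0,\ i=1,\dots,m\}.
\end{align*}
We abbreviate $d(x):=\dist(x,S)$.

\begin{assumption}[As in \cite{TH26}]\leavevmode
\begin{enumerate}
\item[(A1)] $\inner{F(x)-F(z)}{x-z}\ge0$ for all $x,z\in A$.
\item[(A2)] $A$ is compact, and $S$ is nonempty and compact.
\item[(A3)] The restriction of $F$ to $A$ is continuous.
\item[(A4)] The functions $g_1,\dots,g_m$ are differentiable.
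\item[(A5)] Each bounded set $B\subset\R^n$ admits a constant $\kappa_B\ge1$ such that, for $y\in B$,
\[
 d(y)\le\kappa_B\max\big\{\max_i\,[g_i(y)]_+,\ \dist(y,A)\big\}.
\]
\end{enumerate}
\end{assumption}

The proofs apply to any compact convex $A$ and any mapping $F$ with these properties, so they also cover vector actions.

\subsection{Variational equilibria}

The set of v-GNEs is
\[
 Z^\star:=\{w\in S:\inner{F(w)}{x-w}\ge0\ \text{for all }x\in S\},
\]
and $x^\dagger$ denotes its element of least norm. It is standard that $x^\dagger$ exists and is unique under (A1)--(A3) \cite[Secs.~2.2--2.3]{FP03}. Our proof recovers this fact as well (Remark~\ref{rem:existence}).

\subsection{Linearization of the coupling constraints}

For $y\in\R^n$ and $i=1,\dots,m$, define
\begin{align*}
 H_i(y)&:=\{x: g_i(y)+\inner{\nabla g_i(y)}{x-y}\le0\},\\
 T_i(y)&:=\Pi_{A\cap H_i(y)}(y).
\end{align*}
A convex function lies above its tangent planes, so $S\subseteq A\cap H_i(y)$. Thus $T_i(y)$ is well defined, and~\eqref{eq:proj} gives, for every $z\in S$,
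\begin{equation}\label{eq:fejer}
 \|T_i(y)-z\|^2\le\|y-z\|^2-\|y-T_i(y)\|^2 .
\end{equation}

\section{Main results}\label{sec:main}

\subsection{The algorithm}

Algorithm~\ref{alg:main} is the method of \cite{TH26}, unchanged. The averages and the projections onto $S$ that appear later belong to the proof only and are never computed.

\begin{algorithm}[!ht]
\caption{The method of Tatarenko and Hacker \cite{TH26}}\label{alg:main}
\begin{algorithmic}[1]
\Require $x^0\in A$, step sizes $\alpha_k>0$, regularization parameters $\varepsilon_k>0$
\For{$k=0,1,2,\ldots$}
 \State sample $i_k$ uniformly from $\{1,\dots,m\}$, independently of the past
 \State $y^k\gets x^k-\alpha_k\big(F(x^k)+\varepsilon_kx^k\big)$
 \State $x^{k+1}\gets T_{i_k}(y^k)$
\EndFor
\end{algorithmic}
\end{algorithm}

Every iterate $x^k$ lies in $A$. Suppose that $(\alpha_k)$ and $(\varepsilon_k)$ are bounded. By (A2) and (A3), there is a constant $M$ such that
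\begin{equation}\label{eq:M}
 \|F(z)+\varepsilon_kx\|\le M\quad\text{for all }x,z\in A\text{ and all }k.
\end{equation}
Hence $\|y^k-x^k\|\le M\alpha_k$, and all $y^k$ lie in one nonrandom closed ball $B$. A differentiable convex function on $\R^n$ has a continuous gradient \cite[Cor.~25.5.1]{Rock70}, so we can fix $G\ge1$ with $\|\nabla g_i\|\le G$ on $B$ for all $i$.

\subsection{An auxiliary result}

The following lemma combines convexity with a familiar scalar recursion, cf.\ \cite[Lemma~2.5]{Xu02}. We include the whole proof.

\begin{lemma}[Averaging]\label{lem:average}
For $k\ge k_0$, let $\tau_k\in(0,1]$ with $\sum_k\tau_k=\infty$, and let $p^k,w^k\in\R^n$ satisfy
\begin{equation}\label{eq:average}
 w^{k+1}=(1-\tau_k)w^k+\tau_kp^k .
\end{equation}
Let $h:\R^n\to\R$ be convex, and let $s_k\in\R$ satisfy
\begin{equation}\label{eq:hyp}
 s_{k+1}\le(1-\tau_k)s_k-\tau_kh(p^k)+o(\tau_k)+c_k,
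\end{equation}
where $c_k\ge0$ and $\sum_kc_k<\infty$. Then
\[
 \limsup_{k\to\infty}\big(s_k+h(w^k)\big)\le0 .
\]
\end{lemma}

\begin{proof}
Put $V_k:=s_k+h(w^k)$. Adding $h(w^{k+1})\le(1-\tau_k)h(w^k)+\tau_kh(p^k)$ to~\eqref{eq:hyp} cancels $h(p^k)$ and leaves
\[
 V_{k+1}\le(1-\tau_k)V_k+o(\tau_k)+c_k .
\]
Given $\eta>0$, take $K$ so large that $\sum_{k\ge K}c_k\le\eta$ and the term $o(\tau_k)$ is at most $\eta\tau_k$ for $k\ge K$. For these $k$ we have $V_{k+1}-\eta\le(1-\tau_k)(V_k-\eta)+c_k$, and therefore
\[
 V_k-\eta\le(V_K-\eta)\prod_{j=K}^{k-1}(1-\tau_j)+\eta .
\]
The product tends to $0$, so $\limsup_kV_k\le2\eta$.
\end{proof}

\subsection{Asymptotic feasibility}

The next statement is \cite[Lemma~5]{TH26}. Measuring the infeasibility in the $L^2$ norm lets the triangle inequality handle the forward step.

\begin{lemma}[Feasibility]\label{lem:feasibility}
Assume (A2)--(A5). If $(\alpha_k)$ and $(\varepsilon_k)$ are bounded and $\alpha_{k-1}/\alpha_k\to1$, then
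\[
 \E[d(x^k)]\le\delta_k:=\big(\E[d(x^k)^2]\big)^{1/2}=\mathcal O(\alpha_k).
\]
\end{lemma}

\begin{proof}
The first inequality is Cauchy--Schwarz. Fix $y\in B$ and put $r_i:=\|y-T_i(y)\|$. Since $T_i(y)$ lies in both $A$ and $H_i(y)$, we have $\dist(y,A)\le r_i$ and $g_i(y)\le Gr_i$. So (A5) gives $d(y)\le\kappa_BG\max_ir_i$. By~\eqref{eq:fejer} with $z=\Pi_S(y)$,
\[
 \frac1m\sum_{i}d(T_i(y))^2\le d(y)^2-\frac1m\sum_{i}r_i^2\le q^2d(y)^2,
\]
where $q:=\big(1-1/(m\kappa_B^2G^2)\big)^{1/2}<1$. Now $i_k$ is independent of $y^k$, and $d(y^k)\le d(x^k)+M\alpha_k$. Hence
\[
 \delta_{k+1}\le q\big(\E[d(y^k)^2]\big)^{1/2}\le q(\delta_k+M\alpha_k).
\]
Fix $\rho\in(q,1)$. For large $k$ we have $q\alpha_k/\alpha_{k+1}\le\rho$, and so $\delta_{k+1}/\alpha_{k+1}\le\rho(\delta_k/\alpha_k+M)$. Thus $\delta_k/\alpha_k$ is bounded.
\end{proof}

\subsection{Convergence to the minimum-norm v-GNE}

The theorem in \cite{TH26} assumes~\eqref{eq:stepa} and~\eqref{eq:stepb} below, together with
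\begin{equation}\label{eq:old}
 |\varepsilon_k-\varepsilon_{k-1}|=o(\alpha_k\varepsilon_k^2).
\end{equation}
Since $\varepsilon_k\to0$, condition~\eqref{eq:old} implies~\eqref{eq:stepc}. The following result therefore contains \cite[Thm.~6]{TH26}.

\begin{theorem}\label{thm:main}
Assume (A1)--(A5), and suppose that the positive parameters of Algorithm~\ref{alg:main} satisfy
\begin{subequations}\label{eq:step}
\begin{gather}
 \alpha_{k-1}/\alpha_k\to1,\qquad\textstyle\sum_k\alpha_k^2<\infty,\label{eq:stepa}\\
 \varepsilon_k\to0,\qquad\textstyle\sum_k\alpha_k\varepsilon_k=\infty,\label{eq:stepb}\\
 {[\varepsilon_k-\varepsilon_{k-1}]_+}=o(\alpha_k\varepsilon_k).\label{eq:stepc}
\end{gather}
\end{subequations}
Then $x^k\to x^\dagger$ almost surely, and hence in probability. Moreover, $\E[\|x^k-x^\dagger\|^2]\to0$ and $\E[\dist(x^k,S)]=\mathcal O(\alpha_k)$.
\end{theorem}

\begin{proof}
Both parameter sequences tend to $0$, so~\eqref{eq:M} and Lemma~\ref{lem:feasibility} apply. The lemma gives the last claim and shows that
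\[
 e_k:=M^2\alpha_k^2+2M\alpha_kd(x^k)\ge0
\]
has mean $\mathcal O(\alpha_k^2)$. Thus $\sum_ke_k$ has finite mean and is almost surely finite. Fix a realization for which it is finite. It suffices to prove $x^k\to x^\dagger$ for this realization, because mean-square convergence then follows by bounded convergence.

Put $\tau_k:=\alpha_k\varepsilon_k$ and $p^k:=\Pi_S(x^k)$. Choose $k_0\ge1$ with $\tau_k\le1$ for $k\ge k_0$, and define $w^k$ by~\eqref{eq:average}, starting from $w^{k_0}:=p^{k_0}$. All $w^k$ lie in the compact convex set $S$.

\emph{Step~1: the descent inequality.} Let $z\in S$ and $u_k:=\|x^k-z\|^2$. By~\eqref{eq:fejer}, $u_{k+1}\le\|y^k-z\|^2$. Expanding the square and using~\eqref{eq:M} and (A1), we get
\[
 u_{k+1}\le u_k-2\alpha_k\inner{F(z)+\varepsilon_kx^k}{x^k-z}+M^2\alpha_k^2 .
\]
Since $2\inner{x^k}{x^k-z}=u_k+\|x^k\|^2-\|z\|^2$, the right-hand side equals $(1-\tau_k)u_k-\alpha_k\phi_k(x^k)+M^2\alpha_k^2$, where
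\[
 \phi_k(x):=2\inner{F(z)}{x-z}+\varepsilon_k\big(\|x\|^2-\|z\|^2\big).
\]
By~\eqref{eq:M}, $\|\nabla\phi_k\|\le2M$ on the convex set $A$. So $\phi_k(x^k)\ge\phi_k(p^k)-2Md(x^k)$, and
\begin{equation}\label{eq:descent}
\begin{split}
 u_{k+1}\le{}&(1-\tau_k)u_k-2\alpha_k\inner{F(z)}{p^k-z}\\
 &-\tau_k\big(\|p^k\|^2-\|z\|^2\big)+e_k .
\end{split}
\end{equation}

\emph{Step~2: the averages accumulate only in $Z^\star$.} Multiply~\eqref{eq:descent} by $\varepsilon_k$ and put $s_k:=\varepsilon_{k-1}u_k\ge0$. Since $A$ is bounded, the term $\varepsilon_k\tau_k(\|p^k\|^2-\|z\|^2)$ is $o(\tau_k)$ by~\eqref{eq:stepb}, and
\[
 \varepsilon_ku_k\le s_k+[\varepsilon_k-\varepsilon_{k-1}]_+u_k=s_k+o(\tau_k)
\]
by~\eqref{eq:stepc}. Therefore
\[
 s_{k+1}\le(1-\tau_k)s_k-2\tau_k\inner{F(z)}{p^k-z}+o(\tau_k)+\varepsilon_ke_k .
\]
Lemma~\ref{lem:average} with $h(x)=2\inner{F(z)}{x-z}$ gives $\limsup_k\inner{F(z)}{w^k-z}\le0$. As $z$ was arbitrary, every cluster point $w$ of $(w^k)$ satisfies
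\[
 \inner{F(z)}{z-w}\ge0\quad\text{for all }z\in S .
\]
Following Minty, take $z=w+t(x-w)$ with $x\in S$ and $t\in(0,1]$, divide by $t$, and let $t\downarrow0$. By (A3), $\inner{F(w)}{x-w}\ge0$. Thus $w\in Z^\star$.

\emph{Step~3: the iterates converge.} Take $z=x^\dagger$ in~\eqref{eq:descent}. Since $p^k\in S$, we have $\inner{F(x^\dagger)}{p^k-x^\dagger}\ge0$, so this term can be dropped. Lemma~\ref{lem:average} with $s_k=u_k$ and $h(x)=\|x\|^2-\|x^\dagger\|^2$ gives
\[
 \limsup_{k\to\infty}\big(\|x^k-x^\dagger\|^2+\|w^k\|^2-\|x^\dagger\|^2\big)\le0 .
\]
By Step~2, every cluster point of the bounded sequence $(w^k)$ has norm at least $\|x^\dagger\|$, so $\liminf_k\|w^k\|\ge\|x^\dagger\|$. Hence $\|x^k-x^\dagger\|\to0$.
\end{proof}

\begin{remark}[Parameters]\label{rem:parameters}
Every nonincreasing sequence $(\varepsilon_k)$ satisfies~\eqref{eq:stepc}. For example, $\varepsilon_k$ may be held constant and halved from time to time, provided that~\eqref{eq:stepb} holds. The choices $\alpha_k=\alpha_0(k+1)^{-a}$ and $\varepsilon_k=\varepsilon_0(k+1)^{-b}$ are admissible for $\frac12<a<1$ and $0<b\le1-a$. Condition~\eqref{eq:old} excludes both the halving schedules and the endpoint $b=1-a$.
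\end{remark}

\begin{remark}[Existence and uniqueness of $x^\dagger$]\label{rem:existence}
The proof does not depend on an existence theorem for VIs. Steps~1 and~2 do not mention $x^\dagger$, and they show that $Z^\star\ne\emptyset$. This set is closed by (A3), so it has an element of least norm. Step~3 shows that $(x^k)$ converges to any such element, so there is only one.
\end{remark}

\begin{remark}[Explicit and nonsmooth variants]
The two extensions in \cite[Remarks~2 and~3]{TH26} are also covered. For the explicit update $T_i(y):=\Pi_A(v_i)$ with $v_i:=\Pi_{H_i(y)}(y)$, put $r_i:=\|y-v_i\|+\|v_i-T_i(y)\|$. Two applications of~\eqref{eq:proj} give $\|T_i(y)-z\|^2\le\|y-z\|^2-r_i^2/2$ for $z\in S$. The bounds $\dist(y,A)\le r_i$ and $g_i(y)\le Gr_i$ still hold for $y\in B$, so the only change is that $2m$ replaces $m$ in the definition of $q$. Without (A4), one uses subgradients in $H_i(y)$. For a finite convex function on $\R^n$, these exist everywhere and are bounded on bounded sets \cite[Thms.~23.4, 24.7]{Rock70}, which is all that is needed.
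\end{remark}

\section{Conclusion}

The convergence theorem of \cite{TH26} follows from a feasibility estimate and two uses of the descent inequality~\eqref{eq:descent}. Averaging with the weights $\alpha_k\varepsilon_k$ links the two uses and removes the need for regularized solutions. The resulting proof also gives almost sure convergence, under a weaker condition on the regularization parameter. Like the original, it relies on compactness of the action sets and gives no rate for $\|x^k-x^\dagger\|$.

\end{document}
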